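\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mani}{\mathcal{M}}
\newcommand{\Real}{\mathrm{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Seven ReLU layers can stably approximate Lipschitz functions\\ on manifolds: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lerma Pineda and Petersen showed that a Lipschitz function on a $d$-dimensional submanifold of $\R^D$ can be approximated to accuracy $\epsilon$ by a ReLU network that has $\mathcal{O}(\epsilon^{-d})$ weights and dampens Gaussian noise in its input. We give a short proof of this theorem that uses no earlier result on neural networks. Our network is an explicit formula returning a convex combination of values of the target function. Its accuracy and its robustness both follow from one deterministic inequality. The proof also gives more: seven layers suffice in all dimensions, and the robustness estimate holds at every noise level, without an exponential remainder.
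\end{abstract}

\section{Introduction}

Many ill-posed inverse problems become Lipschitz stable when the unknown is confined to a compact set of dimension $d$ and a sufficiently large number $D$ of measurements is taken. The exact measurements then form a $d$-dimensional submanifold $\mani\subset\R^D$, and the solution operator is a Lipschitz function $f$ on $\mani$. Noise moves the data off $\mani$. A neural network that is meant to solve the problem must therefore approximate $f$ on $\mani$ and also behave well away from it.

The main theorem of Lerma Pineda and Petersen \cite{LP} provides such networks. Noise of variance $\sigma^2$ in each measurement has expected squared norm $D\sigma^2$, yet its leading effect on the output does not grow with $D$. The subject of this note is a simpler proof of that theorem.

\subsection{Our contribution}

We prove the following statement. The terminology is recalled in Definitions \ref{def:NN} and \ref{def:covered}.

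\begin{theorem}[{\cite[Theorem 3.9]{LP}}]\label{thm:LP}
Suppose that $\mani\subset[0,1]^D$ is an $(M,\delta)$-covered submanifold of dimension $d$, that $f\colon\mani\to[0,1]^q$ is $C$-Lipschitz, and that $\epsilon\in(0,1)$. Then some ReLU network $\Phi$, whose realization $\Real(\Phi)$ maps $[0,1]^D$ into $[0,1]^q$, approximates $f$ on $\mani$ with uniform error at most $\epsilon$. It has $\lceil\log_2 d\rceil+\lceil\log_2 D\rceil+c$ layers, with $c$ universal, and $\mathcal{O}(qM^{d+1}\epsilon^{-d})$ weights as $\epsilon\to0$, where $D$ enters only through an additive constant. Moreover, there is $r_0>0$ such that, for $\eta\sim\mathcal{N}(0,\sigma^2 I_D)$ with $0<\sigma\le r_0$,
\begin{equation}\label{eq:LP}
\E\sup_{x\in\mani}|\Real(\Phi)(x+\eta)-\Real(\Phi)(x)|^2
\le \hat C\sigma^2\Big(\sqrt{2d\log M}+2\log M+d\Big)+8\epsilon^2+2De^{-r_0^2/(2\sigma^2)},
\end{equation}
where $\hat C$ depends only on $C$.
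\end{theorem}

Since $\sigma^2=\E|\eta|^2/D$, the noise is dampened by a factor of order $(d+\log M)/D$. We obtain Theorem \ref{thm:LP} from Theorem \ref{thm:main}, in which the network has seven layers and $\mathcal{O}(qM\epsilon^{-d})$ weights, and in which both the condition $\sigma\le r_0$ and the last term of \eqref{eq:LP} are absent.

The proof in \cite{LP} writes $f$ as a sum of products of cut-off functions with functions of $d$ variables, and then emulates each ingredient by a network. It needs a Lipschitz extension theorem, the representation of finite element functions by networks \cite{HLXZ} in both dimensions $D$ and $d$, an approximate multiplication network \cite{PV}, and four rules for combining networks. The event that the noise leaves the region covered by the cut-off functions is treated separately.

All of these steps can be avoided. We cut $\R^D$ into polyhedral cells, first by the nearest of the $M$ chart centers and then by a grid in the tangent coordinates at that center. Each cell $\alpha$ receives a sample point $x_\alpha$ and a bump function. Instead of multiplying or dividing, we turn the bumps into an exact partition of unity $(\phi_\alpha)$ by \emph{adding them in a fixed order and discarding whatever exceeds $1$}. The network is
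\[
z\mapsto\sum_\alpha\phi_\alpha(z)f(x_\alpha).
\]
If $\phi_\alpha(x+\eta)>0$ with $x\in\mani$, then the distance from $x_\alpha$ to $x$ is controlled by the grid size and by $M^2$ projections of $\eta$ of rank at most $d$. Taking $\eta=0$ gives the accuracy, and taking $\eta$ Gaussian gives the robustness.

\subsection{Related work}

\subsubsection{Approximation on and near manifolds}

Approximating chart by chart is the standard route to rates governed by the intrinsic dimension; see \cite{SCC,SH} and \cite[Section 8.3]{PZ}. The only proof of Theorem \ref{thm:LP} known to us is the original one, and the recent application \cite{WFGH} quotes the result. From \cite{LP} we keep the tangent coordinates and the idea of reducing robustness to a maximum of projections of the noise.

The construction closest in spirit to ours is due to Cloninger and Klock \cite{CK}. They approximate $f$ composed with the nearest-point projection on a tube around $\mani$ and, as here, $f$ enters only the last layer. Building on this, Yan, Lai, and Liao \cite{YLL} obtain a dampening factor $d/D$ for denoising autoencoders, on average over $x$ and for noise below the reach of $\mani$. In both works the depth grows with the accuracy and $D$ multiplies the size bound, so they do not yield Theorem \ref{thm:LP}.

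\subsubsection{Origins of the tools}

The individual devices in our proof have precedents. Voronoi cells are encoded in networks in \cite{Murphy,WX}. Yarotsky \cite{Yar} splits a grid into residue classes to separate the supports of bumps. Lemma \ref{lem:normalize} is a piecewise linear analogue of the classical telescoping construction of partitions of unity \cite[Theorem 2.13]{Rudin}. Controlling a manifold through the tangent spaces and chords of a finite net is familiar from random projections \cite{BW}. Lemma \ref{lem:gauss} is the usual exponential moment argument \cite[Section 2.5]{BLM}. We prove what we use.

\subsection{Outline}

Section \ref{sec:main} begins with the definition of neural networks. Subsection \ref{sec:lemmas} contains two short lemmas, and Subsection \ref{sec:proof} contains the theorem and its proof.

\section{Robust approximation of Lipschitz functions on manifolds}\label{sec:main}

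We write $|\cdot|$ for the Euclidean norm, $B_r(y)$ for the ball of radius $r$ around $y$, and $[M]=\{1,\dots,M\}$. As in \cite{LP}, distances on $\mani$ are those of the ambient space. The ReLU $\varrho(t)=\max\{0,t\}$, like the addition of a scalar, acts on vectors componentwise.

\begin{definition}[\cite{PV,LP}]\label{def:NN}
A \emph{neural network (NN)} with $L(\Phi)=L$ layers is a list $\Phi=((A_1,b_1),\dots,(A_L,b_L))$ of matrices and vectors of compatible sizes. With $T_l(z)=A_lz+b_l$, its \emph{realization} is
\[
\Real(\Phi)=T_L\circ\varrho\circ T_{L-1}\circ\dots\circ\varrho\circ T_1 .
\]
Its \emph{number of weights} $W(\Phi)$ is the total number of non-zero entries of all $A_l$ and $b_l$.
\end{definition}

\subsection{Two elementary lemmas}\label{sec:lemmas}

The first lemma normalizes non-negative numbers using only sums and ReLUs. Handling them in groups will keep the number of weights linear in the number of bumps.

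\begin{lemma}\label{lem:normalize}
Let a finite set $\Lambda$ be partitioned into groups $\Lambda_1,\dots,\Lambda_J$. Let $(\psi_\alpha)_{\alpha\in\Lambda}$ be non-negative numbers with $\sum_\alpha\psi_\alpha\ge1$, at most one of which is non-zero in each group. Put
\begin{equation}\label{eq:normalize}
s_\nu\coloneqq\sum_{\alpha\in\Lambda_\nu}\psi_\alpha,\qquad
e_\nu\coloneqq\varrho(s_1+\dots+s_\nu-1),\qquad
\phi_\alpha\coloneqq\varrho(\psi_\alpha-e_\nu)\quad\text{for }\alpha\in\Lambda_\nu .
\end{equation}
Then $0\le\phi_\alpha\le\psi_\alpha$ and $\sum_\alpha\phi_\alpha=1$.
\end{lemma}

\begin{proof}
The first claim holds because $e_\nu\ge0$. Let $S_\nu=s_1+\dots+s_\nu$ and $S_0=0$. Since each group has at most one non-zero member,
\[
\sum_{\alpha\in\Lambda_\nu}\phi_\alpha=\varrho(s_\nu-e_\nu)=\varrho\big(\min\{S_\nu,1\}-S_{\nu-1}\big)=\min\{S_\nu,1\}-\min\{S_{\nu-1},1\}.
\]
The sum over $\nu$ telescopes to $\min\{S_J,1\}=1$.
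\end{proof}

\begin{lemma}\label{lem:gauss}
If $P_1,\dots,P_K$ are orthogonal projections in $\R^D$ of rank at most $d$ and $\eta\sim\mathcal{N}(0,\sigma^2I_D)$ with $\sigma>0$, then $\E\max_k|P_k\eta|^2\le\sigma^2\big(\tfrac53d+3\log K\big)$.
\end{lemma}

\begin{proof}
Each $|P_k\eta|^2/\sigma^2$ is a sum of at most $d$ squares of independent standard Gaussians $g$, and $\E e^{g^2/3}=\sqrt3$. By Jensen's inequality,
\[
\exp\Big(\frac{\E\max_k|P_k\eta|^2}{3\sigma^2}\Big)\le\sum_{k=1}^K\E\exp\Big(\frac{|P_k\eta|^2}{3\sigma^2}\Big)\le K\,3^{d/2}.
\]
Take logarithms and use $\frac32\log3\le\frac53$.
\end{proof}

\subsection{A robust network with seven layers}\label{sec:proof}

\begin{definition}[{\cite[Definition 3.8]{LP}}]\label{def:covered}
A relatively compact submanifold $\mani\subset\R^D$ is \emph{$(M,\delta)$-covered} if there are $y_1,\dots,y_M\in\mani$ such that the balls $B_{\delta/4}(y_i)$ cover $\mani$ and, for every $i$, the orthogonal projection of $\mani\cap B_\delta(y_i)$ to the tangent space at $y_i$ has a $2$-Lipschitz inverse on its image.
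\end{definition}

The definition in \cite{LP} leaves the radius of the domain of the projection implicit. The value $\delta$ is the one used in the proof there.

\begin{theorem}\label{thm:main}
Suppose that $\mani\subset[0,1]^D$ is an $(M,\delta)$-covered submanifold of dimension $d$, that $f\colon\mani\to[0,1]^q$ is $C$-Lipschitz with $C>0$, and that $\epsilon\in(0,1)$. Then there is a NN $\Phi$ with $\Real(\Phi)(\R^D)\subset[0,1]^q$ such that
\begin{itemize}
\item $\sup_{x\in\mani}|f(x)-\Real(\Phi)(x)|\le\epsilon$,
\item $W(\Phi)\le(q+8d+7)\,M\,\big(8C\delta\sqrt d/\epsilon+3\big)^d+W_0$, where $W_0=(D+2)M(M+2d)+2^{2d+1}M^2$,
\item $L(\Phi)=7$.
\end{itemize}
Moreover, for every $\sigma>0$ and $\eta\sim\mathcal{N}(0,\sigma^2I_D)$,
\begin{equation}\label{eq:robust}
\E\sup_{x\in\mani}|\Real(\Phi)(x+\eta)-\Real(\Phi)(x)|^2\le384\,C^2\sigma^2(d+2\log M)+8\epsilon^2 .
\end{equation}
\end{theorem}

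\begin{remark}
Theorem \ref{thm:main} contains Theorem \ref{thm:LP}.
\begin{enumerate}
\item Estimate \eqref{eq:robust} implies \eqref{eq:LP} with $\hat C=384C^2$ and any choice of $r_0$.
\item The size is $\mathcal{O}(qM\epsilon^{-d})+W_0$, and $D$ occurs only in $W_0$. The implicit constant depends on $C$, $d$, and the chart radius $\delta$. The same is true in \cite{LP}, where the chart radius enters through the side length of the cube in \cite[Theorem 3.7]{LP}.
\item To obtain exactly $\lceil\log_2d\rceil+\lceil\log_2D\rceil+7$ layers, insert identity layers after the first one, whose outputs are non-negative. Each adds $M(M+2d)$ to $W_0$.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Extend $f$ to $\overline{\mani}$ by continuity. Let $U_i$ be the closure of $\mani\cap B_\delta(y_i)$, let the rows of $E_i\in\R^{d\times D}$ be an orthonormal basis of the tangent space at $y_i$, and put $a_i(z)\coloneqq E_i(z-y_i)$. By Definition \ref{def:covered},
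\begin{equation}\label{eq:chart}
|x-x'|\le2|a_i(x)-a_i(x')|\qquad\text{for }x,x'\in U_i .
\end{equation}

\medskip\noindent\emph{Step 1: The formula.}
Let $h\coloneqq\epsilon/(4C\sqrt d)$, $m\coloneqq\lceil\delta/h\rceil$, and $\Lambda\coloneqq[M]\times\{-m,\dots,m\}^d$. For $(i,n)\in\Lambda$, let $x_{i,n}$ minimize $|a_i(\cdot)-hn|$ on the compact set $U_i$. For $z\in\R^D$, define
\begin{align*}
\ell_{ij}(z)&\coloneqq|z-y_i|^2-|z-y_j|^2=2\langle z,y_j-y_i\rangle+|y_i|^2-|y_j|^2,\\
v_i(z)&\coloneqq\frac4{\delta^2}\sum_{j=1}^M\varrho(\ell_{ij}(z)),\qquad\qquad
t_i(z)\coloneqq\varrho(a_i(z)+\delta)-\varrho(a_i(z)-\delta)-\delta .
\end{align*}
Thus $v_i(z)=0$ exactly when $y_i$ is a center nearest to $z$, and $t_i(z)$ is $a_i(z)$ with each coordinate clipped to $[-\delta,\delta]$. The bumps are
\[
\psi_{i,n}(z)\coloneqq\varrho\Big(1-v_i(z)-\sum_{k=1}^d\varrho\big(2\,|t_{i,k}(z)/h-n_k|-1\big)\Big),\qquad(i,n)\in\Lambda .
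\]
At every $z$ some bump equals $1$: take a nearest center $y_i$ and round $t_i(z)/h$ to a nearest integer vector $n$. In the other direction, $\psi_{i,n}(z)>0$ implies
\begin{equation}\label{eq:active}
\ell_{ij}(z)<\delta^2/4\quad\text{for all }j\in[M],\qquad|t_{i,k}(z)-hn_k|<h\quad\text{for all }k\in[d].
\end{equation}
Split $\Lambda$ into $J=2^dM$ groups according to $i$ and the parities of $n_1,\dots,n_d$. By the second part of \eqref{eq:active}, at most one bump in each group is non-zero at $z$. Lemma \ref{lem:normalize} therefore applies at every $z$ and yields functions $\phi_{i,n}$. We set
\[
G(z)\coloneqq\sum_{(i,n)\in\Lambda}\phi_{i,n}(z)f(x_{i,n}).
\]
This is a convex combination of those $f(x_{i,n})$ for which $\psi_{i,n}(z)>0$. In particular, $G(\R^D)\subset[0,1]^q$.

\medskip\noindent\emph{Step 2: The size.}
Let $N\coloneqq\#\Lambda\le M(2\delta/h+3)^d$. Since $\varrho(2|u|-1)=\varrho(2u-1)+\varrho(-2u-1)$ and $\varrho$ fixes non-negative numbers, the formulas of Step 1 and \eqref{eq:normalize} say that $G=\Real(\Phi)$ for the following NN.
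\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{cll}
Layer & Outputs & Number of weights, at most\\ \hline
1 & $\varrho(\ell_{ij})$ and $\varrho(a_{i,k}\pm\delta)$ & $(D+1)(M^2+2dM)$\\
2 & $v_i$ and $\varrho(\pm2(t_{i,k}/h-n_k)-1)$ & $M^2+6dN$\\
3 & $\psi_{i,n}$ & $(2d+2)N$\\
4 & $\psi_{i,n}$ and $s_\nu$ & $2N$\\
5 & $\psi_{i,n}$ and $e_\nu$ & $N+2J^2$\\
6 & $\phi_{i,n}$ & $2N$\\
7 & $G$ & $qN$\\ \hline
\end{tabular}
\end{center}
The last column sums to at most $(q+8d+7)N+W_0$, which gives the claimed bound.

\medskip\noindent\emph{Step 3: One deterministic inequality.}
Let $P_{ii}\coloneqq E_i^TE_i$ and, for $i\ne j$, let $P_{ij}$ be the orthogonal projection onto the span of $y_i-y_j$. Put $p(\eta)\coloneqq\max_{i,j\in[M]}|P_{ij}\eta|$. We claim that
\begin{equation}\label{eq:key}
|G(x+\eta)-f(x)|\le8C\,p(\eta)+\epsilon\qquad\text{for all }x\in\mani,\ \eta\in\R^D .
\end{equation}
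By convexity and the Lipschitz continuity of $f$, it suffices to show that $|x-x_{i,n}|\le8p(\eta)+4h\sqrt d$ whenever $\psi_{i,n}(x+\eta)>0$. We use \eqref{eq:active} with $z=x+\eta$.

Suppose first that $x\in U_i$. Then $a_i(x)=t_i(x)$. Clipping is $1$-Lipschitz, so
\begin{equation}\label{eq:near}
|a_i(x)-hn|\le|t_i(x)-t_i(x+\eta)|+|t_i(x+\eta)-hn|\le|P_{ii}\eta|+h\sqrt d .
\end{equation}
By minimality, $|a_i(x_{i,n})-hn|$ obeys the same bound. Hence \eqref{eq:chart} gives $|x-x_{i,n}|\le4p(\eta)+4h\sqrt d$.

Suppose next that $x\notin U_i$, so that $r\coloneqq|x-y_i|\ge\delta$. Choose $j$ with $|x-y_j|\le\delta/4\le r/4$. Then $|y_i-y_j|\le5r/4$, and
\[
\tfrac{15}{16}r^2\le\ell_{ij}(x)=\ell_{ij}(x+\eta)+2\langle\eta,y_i-y_j\rangle\le\tfrac14r^2+\tfrac52\,r\,p(\eta).
\]
Hence $r\le4p(\eta)$, and $|x-x_{i,n}|\le r+\delta\le2r\le8p(\eta)$. This proves \eqref{eq:key}.

\medskip\noindent\emph{Step 4: Conclusion.}
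For $\eta=0$, inequality \eqref{eq:key} is the approximation bound. Using it at both $\eta$ and $0$, we get
\[
\sup_{x\in\mani}|G(x+\eta)-G(x)|^2\le\big(8Cp(\eta)+2\epsilon\big)^2\le128\,C^2p(\eta)^2+8\epsilon^2 .
\]
Lemma \ref{lem:gauss} with $K=M^2$ gives $\E\,p(\eta)^2\le3\sigma^2(d+2\log M)$, and \eqref{eq:robust} follows.
\end{proof}

The proof is complete. Two further properties are recorded in \cite{LP} outside the theorem, and we check that the construction provides them too.

\begin{remark}
The weights of the second layer have magnitude $\mathcal{O}(\epsilon^{-1})$, and all others are bounded independently of $\epsilon$. This gives the polynomial bound of \cite[Remark 3.12]{LP}, which is used in the learning result \cite[Theorem 4.3]{LP}.
\end{remark}

\begin{remark}
The value $\hat C=8C^2$ from \cite[Remark 3.10]{LP} can be reached in \eqref{eq:LP} by changing only the last layer. For this we use Kirszbraun's theorem \cite{Kir}: a Lipschitz map from a subset of $\R^d$ to $\R^q$ extends to $\R^d$ with the same constant. By \eqref{eq:chart}, and after clipping the values, there are $2C$-Lipschitz maps $g_i\colon\R^d\to[0,1]^q$ with $g_i\circ a_i=f$ on $U_i$. Let $\widetilde G\coloneqq\sum_{(i,n)\in\Lambda}\phi_{i,n}\,g_i(hn)$.

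If $|\eta|<\delta/4$, the second case of Step 3 cannot occur, because it forces $\delta\le4p(\eta)\le4|\eta|$. Then \eqref{eq:near} gives $|\widetilde G(x+\eta)-f(x)|\le2C\max_i|P_{ii}\eta|+\epsilon/2$ for all $x\in\mani$. This contains the approximation bound, and with $(a+b)^2\le\frac65a^2+6b^2$ it yields
\[
|\widetilde G(x+\eta)-\widetilde G(x)|^2\le\tfrac{24}5C^2\max_i|P_{ii}\eta|^2+6\epsilon^2 .
\]
If $|\eta|\ge\delta/4$, the left-hand side is at most $q$, and some coordinate of $\eta$ has modulus at least $\delta/(4\sqrt D)$. Lemma \ref{lem:gauss} with $K=M$ and the Gaussian tail bound now give
\[
\E\sup_{x\in\mani}|\widetilde G(x+\eta)-\widetilde G(x)|^2\le8C^2\sigma^2(d+2\log M)+6\epsilon^2+2qDe^{-\delta^2/(32D\sigma^2)} .
\]
For $\sigma^2\le r_0^2\coloneqq\delta^2/(16D(1+2\log q))$, the last term is at most $2De^{-r_0^2/(2\sigma^2)}$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BW} R.~G. Baraniuk and M.~B. Wakin. Random projections of smooth manifolds. \emph{Found. Comput. Math.}, 9:51--77, 2009.

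\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CK} A.~Cloninger and T.~Klock. A deep network construction that adapts to intrinsic dimensionality beyond the domain. \emph{Neural Networks}, 141:404--419, 2021.

\bibitem{HLXZ} J.~He, L.~Li, J.~Xu, and C.~Zheng. ReLU deep neural networks and linear finite elements. \emph{J. Comput. Math.}, 38:502--527, 2020.

\bibitem{Kir} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22:77--108, 1934.

\bibitem{LP} A.~F. Lerma Pineda and P.~C. Petersen. Deep neural networks can stably solve high-dimensional, noisy, non-linear inverse problems. \emph{Anal. Appl.}, 21, 2023. doi:10.1142/S0219530522400097. Numbering as in arXiv:2206.00934.

\bibitem{Murphy} O.~J. Murphy. Nearest neighbor pattern classification perceptrons. \emph{Proc. IEEE}, 78:1595--1598, 1990.

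\bibitem{PV} P.~Petersen and F.~Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. \emph{Neural Networks}, 108:296--330, 2018.

\bibitem{PZ} P.~Petersen and J.~Zech. Mathematical theory of deep learning. arXiv:2407.18384, 2024.

\bibitem{Rudin} W.~Rudin. \emph{Real and Complex Analysis}. McGraw-Hill, third edition, 1987.

\bibitem{SH} J.~Schmidt-Hieber. Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695, 2019.

\bibitem{SCC} U.~Shaham, A.~Cloninger, and R.~R. Coifman. Provable approximation properties for deep neural networks. \emph{Appl. Comput. Harmon. Anal.}, 44:537--557, 2018.

\bibitem{WFGH} T.~Wolf, J.~Fadili, J.~Guo, and R.~Y. He. Physics matters in PnP: recovery guarantees with the MMSE and NN denoisers. arXiv:2607.29525, 2026.

\bibitem{WX} K.~Wu and D.~Xiu. An explicit neural network construction for piecewise constant function approximation. arXiv:1808.07390, 2018.

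\bibitem{YLL} H.~Yan, R.~Lai, and W.~Liao. A geometric understanding of denoising autoencoder with applications to image denoising. arXiv:2611.19653, 2026.

\bibitem{Yar} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018. arXiv:1802.03620.

\end{thebibliography}
\end{document}
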